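# A short proof of the Grela–Guhr formula for complex noise-plus-structure random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grela and Guhr used supersymmetry to express the generating function for the spectral density of $M=S+LXR$ as a two-fold integral. Here $X$ is a complex Ginibre matrix, $S$ is any fixed square matrix and $L,R$ are positive definite. We prove their formula in this generality, at every matrix size, with ordinary Gaussian integrals. The generating function is an averaged ratio of regularized determinants. An index symmetry cuts its Wick expansion down to four terms, so that numerator and denominator can be averaged separately. We also prove that the part which diverges as the regulators are removed does not contribute to the density.

## I. Fixed structure and complex noise

Many uses of Random Matrix Theory involve a fixed matrix that is seen only through noise, and the strength of the noise often depends on the row and the column. A basic model of this situation is

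$$
M=S+LXR, \tag{1}
$$

with a fixed source $S$, fixed positive definite matrices $L,R$ and a Gaussian matrix $X$. It describes, for instance, neuronal networks whose connectivity is partly structured and partly random [1]. If no symmetry is imposed, the eigenvalues of $M$ are complex, and their distribution depends on more than the eigenvalues of $S$.

For complex Gaussian noise, Grela and Guhr [2] obtained a two-fold integral for the ratio of determinants that generates the spectral density. It holds at finite matrix size, whether or not $S$ is normal. Their derivation passes through a supervector integral, a Hubbard–Stratonovich transformation, a hyperbolic change of variables and the expansion of a superdeterminant.

We replace these steps by one observation. Two Wick contractions of the same type between numerator and denominator pair an antisymmetric tensor with a symmetric one, and so give zero. What remains is to average one determinant and one inverse determinant. Each supplies one of the two integrals.

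Section II contains the whole proof of the two-fold integral formula. In Sec. III we remove the regulators and specialize to diagonal structure matrices. We conclude in Sec. IV.

## II. The two-fold integral

All matrices are $N\times N$ unless written in blocks, and scalars stand for multiples of the unit matrix. The source $S$ is arbitrary. The matrices $L,R$ are Hermitian positive definite and need not be diagonal. Angular brackets denote the average with respect to

$$
(n/\pi)^{N^2}\exp(-n\operatorname{Tr}X^\dagger X)\,dX,\qquad n>0, \tag{2}
$$

on complex matrices. The eigenvalues $m_i$ of $M$ have the mean density

$$
\rho(z)=\frac1N\Big\langle\sum_{i=1}^N\delta^{(2)}(z-m_i)\Big\rangle . \tag{3}
$$

For $L=R=1$ and normal $S$, this density was computed at finite $N$ by Hikami and Pnini [3]. After Ref. [2], supersymmetric representations of the same ratio for $L=R=1$ were derived by Shcherbina and Shcherbina [4] and, with two distinct spectral parameters, by Sarapin [5]. For $L=R=1$ the density can also be reached through an integral over eigenvectors, by partial Schur decomposition [6] or by the Kac–Rice formula [7]. Both routes use Grassmann variables for the remaining average. Biorthogonal methods [8, 9] give the ratio when its two determinants contain the same shifted matrix.

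Closest to our approach is the diffusion method of Refs. [10, 11]. We take the treatment of the numerator from there. Grela [11] also derived a two-term Hermitian counterpart of Eq. (14) below, by diffusion in Grassmann directions.

### A. Generating function

For complex $z,v,w,u$ with $u\neq0$, the generating function of Ref. [2] is

$$
\mathcal R=\left\langle
\det\begin{pmatrix}wL^2&z-M\\ \bar z-M^\dagger&-\bar wR^2\end{pmatrix}\Big/
\det\begin{pmatrix}uL^2&v-M\\ \bar v-M^\dagger&-\bar uR^2\end{pmatrix}
\right\rangle . \tag{4}
$$

It determines the density through the known relation [2, 12]

$$
\rho(z)=-\frac1{N\pi}\lim_{w\to0}\partial_{\bar z}\Big[\partial_v\mathcal R\Big]_{v=z,\;u=w}, \tag{5}
$$

whose proof we recall in the Appendix. We set

$$
\begin{aligned}
A&=L^{-1}(z-S)R^{-1}, & p_a(A)&=\det(a+A^\dagger A),\\
B&=L^{-1}(v-S)R^{-1}, & q_b(B)&=1/\det(b+B^\dagger B).
\end{aligned} \tag{6}
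$$

Extracting a factor $\operatorname{diag}(L,R)$ from the left and from the right of both block matrices gives

$$
\mathcal R=\big\langle p_{|w|^2}(A-X)\,q_{|u|^2}(B-X)\big\rangle . \tag{7}
$$

We evaluate this for two independent matrix variables $A$ and $B$. For $a>0$ and $b\in\mathbb C\setminus(-\infty,0]$, let

$$
\begin{aligned}
Q&=(a+A^\dagger A)^{-1},& Q'&=(a+AA^\dagger)^{-1},\\
P&=(b+B^\dagger B)^{-1},& P'&=(b+BB^\dagger)^{-1}.
\end{aligned} \tag{8}
$$

Write $\partial_{ij}$ and $\bar\partial_{ij}$ for the Wirtinger derivatives with respect to the $(i,j)$ entry of the matrix argument. From $d\det Y=\det Y\operatorname{Tr}(Y^{-1}dY)$ we have

$$
\begin{aligned}
\partial_{ij}p&=p\,(QA^\dagger)_{ji},& \bar\partial_{kl}p&=p\,(AQ)_{kl},\\
\bar\partial_{ij}q&=-q\,(BP)_{ij},& \partial_{kl}q&=-q\,(PB^\dagger)_{lk}.
\end{aligned} \tag{9}
$$

Differentiating again with $dY^{-1}=-Y^{-1}dY\,Y^{-1}$ gives

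$$
\begin{aligned}
\partial_{ij}\partial_{kl}p&=p\,\big[(QA^\dagger)_{ji}(QA^\dagger)_{lk}-(QA^\dagger)_{li}(QA^\dagger)_{jk}\big],\\
\bar\partial_{ij}\bar\partial_{kl}q&=q\,\big[(BP)_{ij}(BP)_{kl}+(BP)_{il}(BP)_{kj}\big].
\end{aligned} \tag{10}
$$

Since $1-AQA^\dagger=aQ'$ and $1-BPB^\dagger=bP'$, the mixed derivatives are

$$
\begin{aligned}
\partial_{ij}\bar\partial_{kl}p&=p\,\big[(QA^\dagger)_{ji}(AQ)_{kl}+a\,Q'_{ki}Q_{jl}\big],\\
\bar\partial_{ij}\partial_{kl}q&=q\,\big[(BP)_{ij}(PB^\dagger)_{lk}-b\,P'_{ik}P_{lj}\big].
\end{aligned} \tag{11}
$$

### B. Separation of the two determinants

In this subsection $p=p_{|w|^2}$ and $q=q_{|u|^2}$. Thus $p$ is a polynomial, while $q$ is smooth and bounded, with derivatives of at most polynomial growth. A hat denotes Gaussian smoothing, $\hat F(A)=\langle F(A-X)\rangle$. We introduce the commuting operators

$$
D=\sum_{i,j}\frac{\partial^2}{\partial A_{ij}\,\partial\bar B_{ij}},\qquad
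\bar D=\sum_{i,j}\frac{\partial^2}{\partial\bar A_{ij}\,\partial B_{ij}} . \tag{12}
$$

For any polynomial $F$ in the entries of $A$ and their conjugates, Wick's theorem reads

$$
\langle F(A-X)\,q(B-X)\rangle=e^{(D+\bar D)/n}\,\hat F(A)\,\hat q(B), \tag{13}
$$

where the exponential series terminates.

Such covariance expansions are standard (cf. Ref. [13]), and the proof is brief. The function $F_J(A)=\exp\operatorname{Tr}(J^\dagger A+A^\dagger J)$ generates all monomials. Completing the square gives

$$
\hat F_J=e^{\operatorname{Tr}J^\dagger J/n}F_J,\qquad
\langle F_J(A-X)\,q(B-X)\rangle=\hat F_J(A)\,\hat q(B+J/n).
$$

On $\hat F_J$ the derivatives $\partial_{ij}$ and $\bar\partial_{ij}$ act as multiplication by $\bar J_{ij}$ and $J_{ij}$. For $F=F_J$, the right side of Eq. (13) is therefore $\hat F_J(A)$ times the formal Taylor series of $\hat q(B+J/n)$. Comparing coefficients in $J,\bar J$ proves Eq. (13).

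Now exchange $j$ and $l$ in Eq. (10). The first line changes sign and the second does not. For $p$ this classical property extends to $w=0$ by continuity. Smoothing commutes with derivatives, so $\hat p$ and $\hat q$ inherit both symmetries. Hence

$$
D^2(\hat p\,\hat q)=\sum_{i,j,k,l}(\partial_{ij}\partial_{kl}\hat p)\,(\bar\partial_{ij}\bar\partial_{kl}\hat q)=0 .
$$

As $\hat p$ and $\hat q$ are real, complex conjugation gives $\bar D^2(\hat p\,\hat q)=0$. Only four terms of Eq. (13) survive:

$$
\boxed{\;\mathcal R=\Big(1+\frac Dn\Big)\Big(1+\frac{\bar D}n\Big)\,\hat p_{|w|^2}(A)\,\hat q_{|u|^2}(B).\;} \tag{14}
$$

### C. Average of the numerator

Let $\Delta=\sum_{i,j}\partial_{ij}\bar\partial_{ij}$. Put $(k,l)=(i,j)$ in Eq. (11), sum, and use $\operatorname{Tr}Q'=\operatorname{Tr}Q$. This yields

$$
\Delta p_a=p_a\big[\operatorname{Tr}Q-a\operatorname{Tr}Q^2+a(\operatorname{Tr}Q)^2\big]=(\partial_a+a\partial_a^2)\,p_a .
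$$

So the commuting operators $\Delta$ and $\partial_w\partial_{\bar w}$ agree on the polynomial $p_{|w|^2}(A)$, and so do all their powers. By the formula for $\hat F_J$, smoothing a polynomial in $A$ amounts to applying $e^{\Delta/n}$. Likewise, smoothing it in the scalar $w$ amounts to applying $e^{\partial_w\partial_{\bar w}/n}$. As in Refs. [10, 11], we may therefore smooth in $w$ instead of $A$:

$$
\begin{aligned}
\hat p_{|w|^2}(A)&=\frac n\pi\int_{\mathbb C} d^2\zeta\;e^{-n|\zeta-w|^2}p_{|\zeta|^2}(A)\\
&=2n\,e^{-n|w|^2}\int_0^\infty df\,f\,e^{-nf^2}I_0(2nf|w|)\,p_{f^2}(A).
\end{aligned} \tag{15}
$$

The modified Bessel function $I_0$ comes from the angular integral.

### D. Average of the inverse denominator

For $\operatorname{Re}b>0$ we have

$$
q_b(B)=\pi^{-N}\int_{\mathbb C^N}d\phi\;e^{-b|\phi|^2-|B\phi|^2}.
$$

Let $s=|\phi|^2$. The components of $X\phi$ are independent complex Gaussians of variance $s/n$, so

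$$
\big\langle e^{-|(B-X)\phi|^2}\big\rangle=(1+s/n)^{-N}e^{-|B\psi|^2},\qquad \psi=\frac{\phi}{\sqrt{1+s/n}} .
$$

We take $\psi$ as the integration variable. With $r=|\psi|^2<n$ we have $s=nr/(n-r)$ and $d\phi=(s/r)^{N-1}(ds/dr)\,d\psi=(1+s/n)^{N+1}d\psi$. Thus

$$
\hat q_{|u|^2}(B)=\pi^{-N}\int_{\mathbb C^N} d\psi\;h(|\psi|^2)\,e^{-|B\psi|^2},\qquad
h(r)=\frac{n}{n-r}\exp\Big(-\frac{n|u|^2r}{n-r}\Big), \tag{16}
$$

where $h$ is given by this expression for all real $r<n$ and is zero for $r\ge n$. For scalar $B$, an equivalent formula appears in Ref. [14].

It remains to write $h$ as a superposition of exponentials. For $\operatorname{Re}b>0$, the substitution $r=n(1-y)$ gives

$$
\int_{\mathbb R} dr\,e^{br}h(r)=n\,e^{n(|u|^2+b)}\int_0^\infty\frac{dy}{y}\,e^{-nby-n|u|^2/y}
=2n\,e^{n(|u|^2+b)}K_0(2n|u|\sqrt b). \tag{17}
$$

The last equality is the standard integral for the modified Bessel function $K_0$ [15], with the principal square root.

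Fix $\epsilon>0$. Since $u\ne0$, the function $e^{\epsilon^2r}h(r)$ is a Schwartz function, and Fourier inversion applies to Eq. (17). We insert the inversion formula into Eq. (16) and integrate over $\psi$ first, as absolute convergence permits:

$$
\hat q_{|u|^2}(B)=\frac{n}{\pi i}\int_{\epsilon^2-i\infty}^{\epsilon^2+i\infty}db\;e^{n(|u|^2+b)}K_0(2n|u|\sqrt b)\,q_b(B). \tag{18}
$$

To obtain the contour of Ref. [2], we bend this line into the parabola $\operatorname{Re}\sqrt b=\epsilon$. Between the two curves the integrand is holomorphic, and $\operatorname{Re}\sqrt b\ge\epsilon$, $\operatorname{Re}b\le\epsilon^2$. There $\|P\|\le\epsilon^{-2}$, because

$$
|b+\lambda|=|\sqrt b+i\sqrt\lambda|\,|\sqrt b-i\sqrt\lambda|\ge\epsilon^2\qquad(\lambda\ge0).
$$

Since $|K_0(x)|\le K_0(\operatorname{Re}x)$, the integrand is $O(e^{n\operatorname{Re}b-2n|u|\operatorname{Re}\sqrt b})$. On a connecting arc $|b|=T$, either $\operatorname{Re}b\le-T/2$ or $\operatorname{Re}\sqrt b\ge\sqrt T/2$. The arcs therefore contribute nothing as $T\to\infty$.

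On the parabola we write $\sqrt b=ig_-$ with $g_-=g-i\epsilon$ and $g\in\mathbb R$. Then $db=-2g_-dg$, and

$$
\hat q_{|u|^2}(B)=\frac{2in}{\pi}\,e^{n|u|^2}\int_{-\infty}^\infty dg\;g_-\,e^{-ng_-^2}K_0(2in|u|g_-)\,q_{-g_-^2}(B). \tag{19}
$$

### E. Result

We insert Eqs. (15) and (19) into Eq. (14). The integrand depends on $A$ and $B$ only through

$$
G=p_{f^2}(A)\,q_{-g_-^2}(B)=\frac{\det(f^2+A^\dagger A)}{\det(B^\dagger B-g_-^2)} .
$$

Because $\|P\|\le\epsilon^{-2}$, each derivative of $G$ in $A,B$ is bounded by a polynomial in $f$, uniformly in $g$ and locally uniformly in $A,B$. The Gaussian weights thus allow us to apply $D$ and $\bar D$ under the integrals. Contracting the two lines of Eq. (9), and then the two lines of Eq. (11), we read off

$$
DG=-g_2G,\qquad \bar DG=-g_3G,\qquad D\bar DG=(g_2g_3+g_1+g_4)\,G .
$$

Here the resolvents (8) are taken at $a=f^2$, $b=-g_-^2$, and

$$
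\begin{aligned}
g_1&=f^2g_-^2\operatorname{Tr}(PQ)\operatorname{Tr}(P'Q'),\\
g_2&=\operatorname{Tr}(A^\dagger BPQ),\qquad g_3=\operatorname{Tr}(B^\dagger AQP),\\
g_4&=f^2\operatorname{Tr}(B^\dagger Q'BPQP)+g_-^2\operatorname{Tr}(A^\dagger P'AQPQ).
\end{aligned} \tag{20}
$$

This completes the proof of the following statement.

**Theorem (Grela and Guhr).** *Let $N\ge1$ and let $X$ have the law (2). Let $S$ be any complex matrix and let $L,R$ be positive definite. For all $z,v,w,u\in\mathbb C$ with $u\neq0$, and every $\epsilon>0$,*

$$
\mathcal R=-\frac{4i}{\pi}\,e^{n(|u|^2-|w|^2)}\int_{-\infty}^\infty dg\int_0^\infty df\;g_-f\,e^{-n(g_-^2+f^2)}\,I(f,g_-)\,I_0(2nf|w|)\,K_0(2in|u|g_-), \tag{21}
$$

*where $g_-=g-i\epsilon$ and*

$$
I(f,g_-)=-(n+D)(n+\bar D)\,G=-G\,\big[g_1+(n-g_2)(n-g_3)+g_4\big]. \tag{22}
$$

*The integral converges absolutely.*

Reference [2] writes the integrand in terms of $\Gamma_x=L^{-2}(x-S)$, $\Omega_x=R^{-2}(\bar x-S^\dagger)$ and four resolvents. The translation is

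$$
\Gamma_z=L^{-1}AR,\quad \Omega_z=R^{-1}A^\dagger L,\quad \Gamma_v=L^{-1}BR,\quad \Omega_v=R^{-1}B^\dagger L,
$$

$$
\begin{aligned}
\mathbf Q_z&=(-f^2-\Omega_z\Gamma_z)^{-1}=-R^{-1}QR,&
\mathbf Q'_z&=(-f^2-\Gamma_z\Omega_z)^{-1}=-L^{-1}Q'L,\\
\mathbf P_v&=(g_-^2-\Omega_v\Gamma_v)^{-1}=-R^{-1}PR,&
\mathbf P'_v&=(g_-^2-\Gamma_v\Omega_v)^{-1}=-L^{-1}P'L.
\end{aligned}
$$

The factors $L,R$ and the signs cancel in $G$ and in every trace. Hence $G$ and $g_1,\dots,g_4$ are exactly the quantities of the same names in Ref. [2].

## III. Two specializations

We draw two consequences of the theorem:

1. a formula for the density without regulators, for arbitrary $S$ and positive definite $L,R$;
2. a reduction to one-fold integrals when $S,L,R$ are diagonal.

### A. Vanishing regulators

The factor $K_0$ diverges logarithmically as $u\to0$. In their examples, Grela and Guhr discarded the divergent part and checked numerically that the density is unaffected. This rule can be proved in general.

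Set $u=w$ and $\eta=|w|\le1/2$. The series of $I_0$ and $K_0$ give

$$
I_0(2nf\eta)\,K_0(2in\eta g_-)=-\ln(ne^{\gamma}\eta)-\ln(ig_-)+O\big(\eta^2|\ln\eta|\,e^{C(f+|g|)}\big),
$$

where $\gamma$ is Euler's constant and the constants in the error term depend only on $n$ and $\epsilon$. The second term contributes to Eq. (21) the amount

$$
\widetilde{\mathcal R}(z,v)=\frac{4i}{\pi}\int_{-\infty}^\infty dg\int_0^\infty df\;g_-f\,e^{-n(g_-^2+f^2)}\,I(f,g_-)\,\ln(ig_-). \tag{23}
$$

The Gaussian weights absorb the growth of the error term. So there is a smooth function $\Sigma$, independent of $\eta$, such that

$$
\big[\partial_v\mathcal R\big]_{v=z,\,u=w}=\Sigma(z)\ln(ne^\gamma\eta)+\big[\partial_v\widetilde{\mathcal R}\big]_{v=z}+O(\eta^2|\ln\eta|).
$$

This holds locally uniformly in $z$, also after applying $\partial_{\bar z}$.

The Appendix shows that the left side converges as a distribution when $\eta\to0$. Dividing by $\ln\eta$ and passing to the limit forces $\Sigma=0$. Equation (5) now shows that $\rho$ is the smooth function

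$$
\rho(z)=-\frac1{N\pi}\,\partial_{\bar z}\big[\partial_v\widetilde{\mathcal R}(z,v)\big]_{v=z}. \tag{24}
$$

Since $\Sigma=0$, any constant may be added to the logarithm in Eq. (23) without changing Eq. (24). It is thus immaterial which constant is subtracted along with the divergent logarithm.

### B. Diagonal $S$, $L$ and $R$

In this case $A,B$ are diagonal, with entries $A_i,B_i$. So are $Q=Q'$ and $P=P'$, with entries $Q_i=(f^2+|A_i|^2)^{-1}$ and $P_i=(|B_i|^2-g_-^2)^{-1}$. Using $f^2Q_i=1-|A_i|^2Q_i$ and $g_-^2P_i=|B_i|^2P_i-1$ in Eq. (20), we find

$$
\begin{aligned}
-\frac IG={}&n^2-\sum_j\big[N+n(\bar A_jB_j+A_j\bar B_j)\big]Q_jP_j
+\sum_{i,j}\bar A_iB_i\,(A_j\bar B_j-A_i\bar B_i)\,Q_iP_iQ_jP_j\\
&+\sum_{i,j}\big[(1+\delta_{ij})|B_i|^2P_i+(1-\delta_{ij})|A_i|^2Q_i\big]Q_jP_j ,
\end{aligned} \tag{25}
$$

with $G=\prod_iP_i/Q_i$. Every term of $I$ is a function of $f$ times a function of $g$. Equation (21) therefore splits into a finite sum of products of one-fold integrals. This is the expansion of Ref. [2] into fermionic and bosonic building blocks, with repeated diagonal entries listed individually.

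## IV. Conclusions

We have proved the Grela–Guhr formula for complex Gaussian noise, an arbitrary source and positive definite $L,R$. The central step is the four-term identity (14). It uses only Wick's theorem and the opposite signs in Eq. (10), and it accounts for the shape of the integrand (22). The two Bessel functions come from the separate averages of numerator and denominator. The formula also leads to the expression (24) for the density, in which no limit remains.

We have not treated real noise. There, additional contractions appear between the two determinants, and Eq. (10) alone does not control them. It would be useful to have an equally short argument in that case.

## Appendix: Derivation of Eq. (5)

For $\eta=|w|>0$ put $\Phi_\eta(z)=\langle\ln p_{\eta^2}(A-X)\rangle$, with $A$ as in Eq. (6). Differentiating Eq. (7) under the average gives

$$
\big[\partial_v\mathcal R\big]_{v=z,\,u=w}=-\partial_z\Phi_\eta .
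$$

As $\eta\downarrow0$, the function $\ln p_{\eta^2}(A-X)$ decreases to

$$
\ln p_0(A-X)=\sum_i\ln|z-m_i|^2-2\ln\det(LR).
$$

This limit is bounded above by $\ln p_1(A-X)$. The negative part of each $\ln|z-m_i|^2$ has integral $\pi$ over the $z$ plane. Hence the limit is jointly integrable in $X$ and in $z$ on compact sets, and monotone convergence gives $\Phi_\eta\to\Phi_0$ in $L^1_{\rm loc}$.

All derivatives of $\Phi_\eta$ therefore converge as distributions. Finally, $\partial_{\bar z}\partial_z\ln|z-m|^2=\pi\delta^{(2)}(z-m)$ gives $\partial_{\bar z}\partial_z\Phi_0=N\pi\rho$. This proves Eq. (5) in the sense of distributions. By Sec. III A, the limit in it is in fact locally uniform.
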